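# Proportional route flows via Lagrangian relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual subgradient methods for multicommodity network flows recover primal solutions by averaging shortest path assignments, with the same arc prices and averaging weights for all commodities. Assuming that ties are broken by a common rule, we ask whether such averages can approach the proportional, or maximum entropy, route flows preferred in traffic assignment. For acyclic networks with one source and one sink, where commodities may join any nodes, this is possible for all demands and smooth strictly convex costs if and only if the network contains no *braid*, a path with three interlaced detours. For such braid-free networks we construct random arc lengths whose shortest paths obey the logit law for all node pairs at once. They give a subgradient method that converges almost surely to the maximum entropy flow. In other networks the best recoverable flow may violate proportionality by a factor linear in the number of nodes. A six-node network with cycles shows that even the commodity arc flows of the maximum entropy solution may be unattainable.

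**Key words.** Lagrangian relaxation, subgradient optimization, primal recovery, traffic assignment, proportionality, logit route choice, forbidden subnetworks.

## 1 Introduction

We study the convex multicommodity flow problem

$$\min\{\psi(Bh):h\in H\}\quad\text{with}\quad\psi(z):=\sum_e\psi_e(z_e)\tag{1.1}$$

on a directed graph $G$ with $N$ nodes and $n$ arcs. Commodity $i=1{:}m$ ships $r_i>0$ units between two distinct nodes, along the nonempty set $\mathcal P_i$ of simple paths (*routes*) joining them. $H$ is the set of *route flows* $h=(h_{ip})\ge0$ with $\sum_{p\in\mathcal P_i}h_{ip}=r_i$, and $Bh$ is the vector of total arc flows. Each cost $\psi_e:\mathbb R_+\to\mathbb R$ is strictly convex and continuously differentiable, with $\psi_e'(0)>0$. Thus the optimal total flow $z^*$ is unique, but the *optimal set* $H_*:=\{h\in H:Bh=z^*\}$ is usually large.

Relaxing the constraint $z=Bh$ with prices $x^j$ leaves shortest path problems, whose solution $h^j$ puts each commodity on one route. Dual methods recover primal solutions from *aggregate flows*

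$$\tilde h^k:=\sum_j\nu_j^kh^j\quad\text{with}\quad\nu_j^k\ge0,\quad\sum_j\nu_j^k=1.\tag{1.2}$$

For the ballstep method, Kiwiel, Larsson and Lindberg [KLL02, Prop. 7.1] show that the aggregate commodity flows approach the optimal set along a specified subsequence. For divergent series stepsizes see [LLP97, LPS99]. These results do not say *which* optimal flows can appear in the limit.

The choice matters whenever one needs to know whose traffic uses a given arc. The standard selection is the *maximum entropy flow* [RMH89, LLPR01]

$$h^*:=\arg\min_{H_*}\mathcal E\quad\text{with}\quad\mathcal E(h):=\sum_{i,p}h_{ip}\log h_{ip}.\tag{1.3}$$

It is *proportional*: travellers choosing between two alternative road segments split in the same ratio, whatever their origins and destinations [BaB99, BBN12]. Methods of the form (1.2) look well suited to this condition, since all commodities make each such choice in the same way at every iteration. Indeed, Florian and Morosan [FlM14] report nearly proportional flows for the biconjugate Frank–Wolfe method of [MiL13]. We therefore ask whether *some* choice of prices and weights in (1.2) can always deliver proportionality.

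We show that common prices can make this impossible, and we identify the cause. Ties between shortest routes are assumed to be broken by a rule common to all commodities (cf. §2).

- If $G$ contains a *braid* (Def. 3.1), then for suitable demands and quadratic costs no optimal limit of aggregates is proportional. The smallest braid has five nodes. On $3\mu-1$ nodes, the unavoidable violation can exceed any given factor below $\mu$ (Thm 3.4).
- If $G$ is acyclic, has one source and one sink, and contains no braid, then a randomized subgradient method makes the aggregates converge to $h^*$ (Thm 5.2). So in this class braids are the only obstruction (Thm 5.3).
- In a network with cycles, the obstruction can affect the commodity arc flows themselves, so that decomposing them into routes differently does not help (Thm 6.1).

As far as we know, the earlier evidence on this question is numerical, and [BLU25, Ch. 5] gives a recent account of proportionality. Our positive result rests on representing logit route choice [Dia71] by random arc lengths, simultaneously for all node pairs. Logit choice is usually derived from errors attached to whole routes, whereas additive arc errors are associated with the probit model [DaS77]. The consistent digital segments of [CPS12] yield such a representation for grids with equal weights. We allow arbitrary weights and determine the admissible networks.

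Several of our tools are borrowed. The construction in §4 combines the first-entrance trees of [Ald90, Bro89], the stacks of [Wil96], and the use of a shared sample sequence in correlated rounding [KlT02]. The inequalities of §§3 and 6 are in the spirit of the Block–Marschak conditions for random utility [BlM60]. Individual systems of unique shortest paths are studied in [Bod19], and forbidden subnetworks for Braess's paradox in [Mil06].

In §2 we describe the flows that averaging can recover. Braids are treated in §3, and random arc lengths in §4. The subgradient method and the characterization follow in §5. Commodity flows are discussed in §6.

We write $i{:}j$ for $\{i,\dots,j\}$, $P_S$ for the Euclidean projection on $S$, and $x^*:=\nabla\psi(z^*)$ for the optimal prices. We use freely the standard fact that $h\in H$ is optimal iff it uses only shortest routes for the arc lengths $\nabla\psi(Bh)$.

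## 2 Recoverable and proportional flows

**Definition 2.1.** An *assignment* is a flow in $H$ that puts each commodity on a single route. It is *strict* if, for some arc lengths $\xi>0$, each of these routes is the unique shortest route of its commodity. Let $H_c$ be the convex hull of the strict assignments. Flows in $H_c$ are called *coherent*, and flows in $H_*\cap H_c$ *recoverable*.

**Lemma 2.2.** (i) *Let $x>0$. If each commodity takes, among its $x$-shortest routes, the one with the lexicographically smallest arc incidence vector, then the assignment is strict.*

(ii) *Recoverable flows exist. Each is a convex combination of assignments that are strict for prices arbitrarily close to $x^*$.*

(iii) *If $\bar h\in H$ uses only shortest routes for some lengths $\bar x>0$, then there are quadratic costs for which $z^*=B\bar h$ and $x^*=\bar x$.*

**Proof.** (i) Take $\xi:=x+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ with $\epsilon>0$ small.

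(ii) Let $h$ minimize $\psi(B\,\cdot)$ over the polytope $H_c$, and let $x:=\nabla\psi(Bh)$. By (i), $\langle x,B\,\cdot\rangle$ has the same minimum over $H_c$ and $H$, so $h\in H_*$. Next, an assignment with positive weight in a recoverable flow uses only $x^*$-shortest routes. If it is strict for $\xi$, it is therefore strict for $x^*+\epsilon\xi$ for every $\epsilon>0$.

(iii) With $\bar z:=B\bar h$, let $\psi_e(z):=\bar x_e(z/2+z^2/(4\bar z_e))$ if $\bar z_e>0$, and $\psi_e(z):=\bar x_ez+z^2$ otherwise. Then $\nabla\psi(\bar z)=\bar x$. □

**Remarks 2.3.** (i) Suppose a method meets no ties, or breaks them as in Lem. 2.2(i). Then its aggregates (1.2) and their limits are coherent, whatever its stepsizes and weights. This covers the ballstep method and its accelerations [KLL02, §§6–7]. It also covers the Frank–Wolfe method and its conjugate versions, when started from such an assignment.

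(ii) Some condition on ties is needed, since arbitrary choices at exactly $x^*$ generate all of $H_*$. Methods that use separate weights for each commodity, such as [LaP92], are not of the form (1.2).

Let $\sigma\ne\sigma'$ be paths with the same ends and no common inner nodes. A *switch* from $\sigma$ to $\sigma'$ is a triple $(i,p,p')$ with $p,p'\in\mathcal P_i$, where $p'$ is obtained from $p$ by replacing $\sigma$ with $\sigma'$.

**Definition 2.4.** Given $\kappa\ge1$, a flow $h$ is *$\kappa$-proportional* if

$$h_{ip}\,h_{jq'}\le\kappa\,h_{ip'}\,h_{jq}\tag{2.1}$$

for all such $\sigma,\sigma'$ and all switches $(i,p,p')$ and $(j,q,q')$ from $\sigma$ to $\sigma'$. It is *proportional* if it is $1$-proportional.

The flow $h^*$ is proportional [BaB99], [BLU25, Thm 5.4]. Indeed, if (2.1) failed with $\kappa=1$, moving a little flow from $p$ to $p'$ and from $q'$ to $q$ would preserve $Bh$ and decrease $\mathcal E$.

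## 3 Braids

**Definition 3.1.** Let $\mu\ge2$. A *$\mu$-braid* consists of a simple path (the *spine*) and $2\mu-1$ further paths $D_l$ (the *detours*). Each $D_l$ leads from a node $a_l$ of the spine to a later node $b_l$, and shares no arcs or inner nodes with the spine or the other detours. In the order of the spine, the sequences $\{a_l\}$ and $\{b_l\}$ are strictly increasing, and

$$b_i\le a_j\iff j-i\ge\mu\qquad\text{for } i<j.$$

A *braid* is a $2$-braid, i.e., it has three detours with $a_1<a_2<b_1\le a_3<b_2<b_3$.

The smallest $\mu$-braid has the spine $1\to2\to\dots\to3\mu-1$ and the single-arc detours $D_l=(l,l+\mu)$.

Given a $\mu$-braid, introduce for $1\le i\le j\le2\mu-1$ a commodity $[i,j]$ from $a_i$ to $b_j$. Its routes inside the braid correspond to the sets $I\subset i{:}j$ of detours taken, where distinct elements of $I$ differ by at least $\mu$. Let $y_{ij}(I)$ be the share of this commodity on route $I$, and let $y_{ij}:=y_{ij}(\emptyset)$ be its share on the spine.

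**Lemma 3.2.** *Every coherent flow that uses only arcs of the $\mu$-braid satisfies*

$$\sum_{i=1}^{\mu}y_{i,\,i+\mu-1}\le y_{\mu\mu}+\sum_{1\le i<j\le\mu}y_{i,\,j+\mu-1}.\tag{3.1}$$

**Proof.** By linearity it suffices to consider a strict assignment inside the braid, with lengths $\xi$. Let $J$ be the set of $l$ for which $D_l$ is strictly longer than the part of the spine it bypasses. Commodity $[i,j]$ takes the spine iff $i{:}j\subset J$.

The left side of (3.1) counts the windows $i{:}i+\mu-1$, $1\le i\le\mu$, contained in $J$. Suppose there are $c\ge1$ of them. Every window contains $\mu$, so $y_{\mu\mu}=1$. The union of two windows starting at $i<j$ is $i{:}j+\mu-1$. Hence the right side is at least $1+\binom c2\ge c$. □

**Example 3.3.** For $\mu=2$, (3.1) reads $y_{12}+y_{23}\le y_{22}+y_{13}$. Give the detours the weights $(w_1,w_2,w_3)=(2,4,2)$, and let $y_{ij}(I)$ be proportional to $\prod_{l\in I}w_l$. This flow is proportional. It is not coherent, since $\frac17+\frac17>\frac15+\frac1{13}$.

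The next result excludes all approximately proportional optimal flows at once.

**Theorem 3.4.** *Suppose a directed graph $G$ contains a $\mu$-braid, and let $1\le\kappa<\mu$. Then there are commodities and quadratic costs for which no recoverable flow is $\kappa$-proportional.*

**Proof.** Let $\Lambda>1$ be a large number to be chosen below, $w_\mu:=\Lambda^3$, and $w_l:=\Lambda^2$ for $l\ne\mu$. Give the commodities $[l,l]$ demand $1$, and the other commodities $[i,j]$ a small demand $\eta>0$. Let $\bar h$ send the share $w_l/(1+w_l)$ of each $[l,l]$ along $D_l$, and everything else along the spine.

Choose lengths $\bar x>0$ such that each detour is as long as the part of the spine it bypasses, and each arc outside the braid is longer than the whole spine. Take the costs of Lem. 2.2(iii).

Every $h\in H_*$ has the total flow $B\bar h$. So it stays inside the braid, and

$$\frac1{1+w_l}\le y_{ll}\le\frac1{1+w_l}+m\eta .$$

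Hence, given $\Lambda$, we may fix $\eta$ so small that for all $h\in H_*$,

$$y_{\mu\mu}\le\Lambda^{-3}\quad\text{and}\quad w_l/2\le y_{ll}(\{l\})/y_{ll}\le w_l\quad\text{for all } l.\tag{3.2}$$

Suppose $h$ is recoverable and $\kappa$-proportional. Let $I$ and $I\cup\{l\}$ be distinct routes of $[i,j]$. Comparing this switch with that of commodity $[l,l]$ via (2.1) and (3.2), we get

$$\frac{w_l}{2\kappa}\,y_{ij}(I)\le y_{ij}(I\cup\{l\})\le\kappa w_l\,y_{ij}(I).\tag{3.3}$$

Commodity $[i,i+\mu-1]$ has only the routes $\emptyset$ and $\{l\}$, $l\in i{:}i+\mu-1$. Its shares sum to $1$, so (3.3) gives

$$y_{i,\,i+\mu-1}\ge1/(1+\kappa\Lambda^3+\kappa\mu\Lambda^2).$$

For $i<j\le\mu$, commodity $[i,j+\mu-1]$ has the route $\{i,i+\mu\}$, whose share is at most $1$. Applying (3.3) twice gives

$$y_{i,\,j+\mu-1}\le4\kappa^2\Lambda^{-4}.$$

Substituting these bounds and (3.2) into (3.1), and multiplying by $\Lambda^3$, we obtain

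$$\frac{\mu\Lambda^3}{1+\kappa\Lambda^3+\kappa\mu\Lambda^2}\le1+\frac{2\mu^2\kappa^2}{\Lambda}.$$

As $\Lambda\to\infty$, the left side tends to $\mu/\kappa>1$ and the right side to $1$. Choosing $\Lambda$ large gives a contradiction. □

**Remarks 3.5.** (i) The conclusion persists under small changes of the demands and cost coefficients. Indeed, the polytope of coherent shares does not depend on these data, while optimality and (2.1) are preserved in the limit.

(ii) Braids are common. The grid with $3\times3$ nodes and arcs directed east and north contains one. Take the staircase east, north, east, north as the spine, and go around the other side of a square at each of its three turns.

## 4 Random arc lengths for braid-free networks

In this section $G$ is a *two-terminal network*: it is acyclic, and has nodes $s$ and $t$ such that every node lies on an $s$–$t$ path. Commodities need not start at $s$ or end at $t$. We write $u\prec v$ if $u\ne v$ and $v$ is reachable from $u$, and $V(u,v)$ for the set of nodes on $u$–$v$ paths.

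### 4.1 The structure of blocks

A pair $u\prec v$ is a *block* if no node other than $u$ and $v$ lies on all $u$–$v$ paths. We say that $u$ *dominates* $q$ if every $s$–$q$ path contains $u$, and that $v$ *postdominates* $q$ if every $q$–$t$ path contains $v$.

**Lemma 4.1.** *Suppose $G$ contains no braid. If $(u,v)$ is a block, then each node of $V(u,v)$ is dominated by $u$ or postdominated by $v$.*

**Proof.** Suppose some node of $V:=V(u,v)$ has neither property, and let $q_0$ be a $\prec$-minimal such node. If another node $d\in V$ dominated $q_0$, then $d$ would have neither property as well. Indeed, an $s$–$q_0$ path avoiding $u$ passes through $d$, and a $q_0$–$t$ path avoiding $v$ extends back to $d$. This contradicts minimality. Hence $q_0$ belongs to

$$Q:=\{q\in V\setminus\{u\}:\ v\text{ does not postdominate }q,\text{ and no other node of }V\text{ dominates }q\}.$$

Let $q$ be $\prec$-maximal in $Q$. Then $u\prec q\prec v$, so some $u$–$v$ path $W$ avoids $q$. Let $a$ be the last node of $W$ with $a\prec q$, and $b$ the first with $q\prec b$. The nodes of $W$ between $a$ and $b$ are incomparable with $q$. Since $q\in Q$, $a$ does not dominate $q$.

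We claim that $b$ does not postdominate $q$. Suppose it does. A $q$–$t$ path avoiding $v$ passes through $b$, so $v$ does not postdominate $b$. Next, suppose $d\in V\setminus\{b\}$ dominates $b$. Then $d$ lies on $W$ before $b$, so it is neither $q$ nor reachable from $q$. It also lies on every $s$–$b$ path through $q$. Hence it dominates $q$, which is impossible. Thus $b\in Q$, contradicting the maximality of $q$.

Now take as the spine an $s$–$t$ path $P$ through $a$, $q$ and $b$, and let $D_2$ be the part of $W$ from $a$ to $b$. Take an $s$–$q$ path avoiding $a$. Let $a_1$ be its last node that lies on $P$ before $a$, let $b_1$ be its next node on $P$, and let $D_1$ be its part between them. Then $a_1<a<b_1\le q$ on $P$. Symmetrically, a $q$–$t$ path avoiding $b$ contains a detour $D_3$ with $q\le a_3<b<b_3$.

The inner nodes of $D_1$ precede $q$, those of $D_3$ follow $q$, and those of $D_2$ are incomparable with $q$. So the detours are internally disjoint, and we have found a braid. □

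### 4.2 Lengths given by first use

Fix arc weights $w_e>0$. For a path $p$ let $w(p):=\prod_{e\in p}w_e$. Let $Z(u,v)$ be the sum of $w(p)$ over all $u$–$v$ paths, with $Z(u,u):=1$. The *logit law* on $u$–$v$ paths is

$$\pi_{uv}(p):=w(p)/Z(u,v).\tag{4.1}$$

Draw independent $s$–$t$ paths $R_1,R_2,\dots$ from $\pi_{st}$, and set

$$\tau_e:=\min\{k:e\in R_k\},\qquad\xi_e:=N^{\tau_e}.\tag{4.2}$$

All $\tau_e$ are finite almost surely. Since a path has fewer than $N$ arcs, we have the following property:

$$\text{a path with all }\tau_e\le k\text{ is }\xi\text{-shorter than any path with some }\tau_e>k.\tag{4.3}$$

We need a simple version of the first-entrance construction.

**Lemma 4.2.** *Fix a node $u$ and a finite or infinite sequence of nodes $q_k$ reachable from $u$. Let $Q_k$ be independent paths with laws $\pi_{uq_k}$. For each visited node $y\ne u$, let $e(y)$ be the arc by which the first path that visits $y$ enters it. If $a$ is one of the $q_k$, then following the arcs $e(\cdot)$ backwards from $a$ gives a path with law $\pi_{ua}$.*

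**Proof.** A logit path from $u$ may be generated backwards from its end: at a node $y\ne u$, choose the arc $e=(y',y)$ with probability $Z(u,y')w_e/Z(u,y)$. Give each node an independent stack of independent choices of this kind, and generate $Q_1,Q_2,\dots$ in turn by removing arcs from the stacks. Then $e(y)$ is the original top arc at $y$. The top arcs are independent, so following them from $a$ generates $\pi_{ua}$. Each node reached in this way is visited, because $a$ is visited, and so is the tail of $e(y)$ for every visited $y\ne u$. □

**Theorem 4.3.** *Let $G$ be a two-terminal network without braids, and let $\xi$ be given by (4.2). For every pair $u\prec v$, the $\xi$-shortest $u$–$v$ path is almost surely unique and has law $\pi_{uv}$.*

**Proof.** We first reduce the claim to a single block. Let $u=c_0\prec\dots\prec c_r=v$ be the nodes common to all $u$–$v$ paths. Each pair $(c_{l-1},c_l)$ is a block, and the sets $V_l:=V(c_{l-1},c_l)$ overlap only in their end nodes. The law $\pi_{uv}$ is the product of the logit laws of these blocks, and shortest $u$–$v$ paths are concatenations of shortest paths of the blocks.

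Any path between two nodes of $V_l$ stays in $V_l$. Hence each $R_k$ meets $V_l$ in a subpath, if at all; call this subpath a *piece*. Let $\mathcal S$ record the first and last nodes of all pieces, and all arcs of the paths $R_k$ outside the pieces. Replacing a piece by another path with the same ends does not change $\mathcal S$. Since $w$ is multiplicative, given $\mathcal S$ the pieces are independent logit paths between their recorded ends. The lengths $\xi_e$ inside $V_l$ depend only on the pieces in $V_l$.

It therefore suffices to show that, given $\mathcal S$, the shortest path of each block is unique and has its logit law. Fix one block and rename it $(u,v)$.

Let $X$ consist of the nodes of $V(u,v)\setminus\{v\}$ dominated by $u$, and let $Y:=V(u,v)\setminus X$. By Lem. 4.1, $v$ postdominates every node of $Y$. If $y\in X$, then $V(u,y)\subset X$, so no arc leads from $Y$ to $X$. Thus each $u$–$v$ path contains exactly one arc from $X$ to $Y$, its *bridge*.

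A piece that meets $X$ starts at $u$, and a piece that meets $Y$ ends at $v$. So there are only three kinds of pieces:

- paths inside $X$ that start at $u$;
- paths inside $Y$ that end at $v$;
- complete $u$–$v$ paths.

Almost surely some $R_k$ has a complete piece. The first such index $K$ is determined by $\mathcal S$. Given $\mathcal S$, the bridge of $R_K$ equals $e=(a,b)$ with probability

$$Z(u,a)\,w_e\,Z(b,v)/Z(u,v).\tag{4.4}$$

All arcs of $R_K$ have $\tau\le K$, and every other bridge has $\tau>K$. By (4.3), every shortest $u$–$v$ path uses $e$.

Now condition also on the bridges of all complete pieces. The parts of the pieces in $X$ are then independent logit paths from $u$ to fixed nodes, one of which is $a$. The parts in $Y$ are independent logit paths from fixed nodes to $v$, one of which is $b$. The two families are independent.

For $y\in X\setminus\{u\}$, let $R_k$ be the first path that visits $y$, and let $e(y)$ be the arc by which it enters $y$. Since $R_k$ contains $u$, there is a $u$–$y$ path with all $\tau\le k$. Every other arc into $y$ has $\tau>k$. By (4.3), every shortest $u$–$y$ path ends with $e(y)$.

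Hence the shortest $u$–$a$ path is unique and is obtained by following $e(\cdot)$ backwards. By Lem. 4.2 it has law $\pi_{ua}$. Reversing all directions shows that the shortest $b$–$v$ path is unique and has law $\pi_{bv}$, independently of the first one. Multiplying these two laws by (4.4) gives $\pi_{uv}$. □

**Remarks 4.4.** (i) The proof uses the absence of braids only through Lem. 4.1, for the blocks of the pair in question. If $u=s$ or $v=t$, the conclusion of that lemma is automatic. So for such pairs Thm 4.3 holds in every two-terminal network.

(ii) Only the order of the numbers $\tau_e$ matters, so they may be replaced by their ranks, and paths $R_k$ without new arcs may be skipped. To draw the next useful path, choose its first new arc $e=(a,b)$ with probability proportional to $Z'(s,a)w_eZ(b,t)$, where $Z'$ counts only paths made of used arcs. Then draw the two remaining parts from the corresponding logit laws. At most $n$ paths are needed, so $\xi$ is sampled in polynomially many arithmetic operations.

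## 5 Recovering the maximum entropy flow

Theorem 4.3 turns one assignment at common prices into an unbiased estimate of the logit flow of all commodities. We use it in a dual subgradient method whose logit parameter tends to zero, as in the passage from stochastic to deterministic equilibrium [Fis80]. As in [KLL02], averaging is restarted for each group of iterations.

Let $\bar r:=\sum_ir_i$ and $S:=\prod_e[\psi_e'(0),\psi_e'(\bar r)]$. For $x\in S$, define $z(x)$ by $\nabla\psi(z(x))=x$.

**Algorithm 5.1.**

**Step 0** (*Initiation*). Choose $x^1\in S$. Set $k:=l:=1$.

**Step 1** (*New group*). Set $\epsilon_l:=1/l$, $\nu_l:=1/l^2$ and $K_l:=k{:}k+l^4-1$.

**Step 2** (*Assignment*). Draw $\xi$ afresh by (4.2) for the weights $w_e:=\exp(-x_e^k/\epsilon_l)$. Let $h^k$ assign every commodity to its $\xi$-shortest route.

**Step 3** (*Subgradient step*). Set $x^{k+1}:=P_S(x^k-\nu_l[z(x^k)-Bh^k])$ and increase $k$ by 1. If $k\in K_l$, go to Step 2.

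**Step 4** (*Averaging*). Set $\tilde h^l:=l^{-4}\sum_{j\in K_l}h^j$, increase $l$ by 1 and go to Step 1.

**Theorem 5.2.** *If $G$ is a two-terminal network without braids, then $\tilde h^l\to h^*$ almost surely. In particular, $h^*$ is recoverable.*

**Proof.** Below, $C$ denotes constants independent of $l$, and "avg" is the mean over $k\in K_l$. Let $z^k:=z(x^k)$, and let $\hat h^k$ be the expectation of $h^k$ given the past.

By Thm 4.3, $\hat h^k$ is the logit flow for the weights of Step 2, so it minimizes $\langle x^k,B\,\cdot\rangle+\epsilon_l\mathcal E$ over $H$. Also $z^k$ minimizes $\psi-\langle x^k,\cdot\rangle$. Comparing with $h^*$ and $z^*=Bh^*$ gives

$$\psi(z^k)+\epsilon_l\mathcal E(\hat h^k)+\langle x^k,B\hat h^k-z^k\rangle\le\psi(z^*)+\epsilon_l\mathcal E(h^*).\tag{5.1}$$

The set $S$ and the vectors $z^k-Bh^k$ are bounded, and $P_S$ is nonexpansive. Summing the usual estimates of $|x^{k+1}-x|^2$ over $K_l$, we get

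$$\operatorname{avg}\,\langle z^k-Bh^k,x^k-x\rangle\le C\left(\frac1{\nu_ll^4}+\nu_l\right)\le Cl^{-2}\qquad\forall x\in S.\tag{5.2}$$

Let $\bar h^l:=\operatorname{avg}\hat h^k$ and $M_l:=\operatorname{avg}\,\langle x^k,B(h^k-\hat h^k)\rangle$. Add the mean of (5.1) to (5.2) with $x:=\nabla\psi(B\tilde h^l)\in S$. By the convexity of $\psi$ and $\mathcal E$,

$$\psi(B\tilde h^l)-\psi(z^*)+\epsilon_l[\mathcal E(\bar h^l)-\mathcal E(h^*)]\le Cl^{-2}+M_l.\tag{5.3}$$

Both $M_l$ and $\tilde h^l-\bar h^l$ are means of $l^4$ bounded martingale differences, so their second moments are at most $Cl^{-4}$. Hence $\sum_l\mathbb E[(lM_l)^2+|\tilde h^l-\bar h^l|^2]<\infty$. It follows that $lM_l\to0$ and $\tilde h^l-\bar h^l\to0$ almost surely.

Since $\mathcal E$ is bounded on $H$, (5.3) gives $\psi(B\tilde h^l)\to\psi(z^*)$. Since $\psi(B\tilde h^l)\ge\psi(z^*)$, dividing (5.3) by $\epsilon_l$ gives $\limsup\mathcal E(\bar h^l)\le\mathcal E(h^*)$. Thus every cluster point of $\{\tilde h^l\}$ minimizes $\mathcal E$ over $H_*$, and so equals $h^*$. Finally, each $h^k$ is strict and $H_c$ is closed. □

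We can now state the characterization.

**Theorem 5.3.** *For a two-terminal network $G$, the following are equivalent.*

(a) *$G$ contains no braid.*

(b) *For all weights $w>0$ there are random lengths $\xi>0$ whose shortest $u$–$v$ paths are almost surely unique and have law $\pi_{uv}$, for all $u\prec v$.*

(c) *For all commodities and costs, $h^*$ is recoverable.*

(d) *For all commodities and costs, some proportional flow is recoverable.*

(e) *There is $\kappa<2$ such that, for all commodities and costs, some $\kappa$-proportional flow is recoverable.*

**Proof.** Theorems 4.3 and 5.2 give (a)⇒(b) and (a)⇒(c). Since $h^*$ is proportional, (c)⇒(d)⇒(e). Theorem 3.4 with $\mu=2$ gives (e)⇒(a).

Finally, (b) implies that every logit flow is coherent. Suppose $G$ has a braid. Give its spine arcs weight $1$, give its detours the weights of Ex. 3.3, and let the weights of all other arcs tend to $0$. Since $H_c$ is closed, the flow of Ex. 3.3 would be coherent, which it is not. So (b)⇒(a). □

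**Remarks 5.4.** (i) The conditions of Thm 5.3 can be checked in polynomial time. The conclusion of Lem. 4.1 follows from (a), and it implies (b) by the proof of Thm 4.3. Testing it requires only reachability computations with one node deleted.

(ii) The class contains all two-terminal series-parallel networks, since these have no two interlaced detours. It also contains the Wheatstone (Braess) network and all directed grids with two rows. By Rem. 3.5(ii), it contains no grid with at least three rows and three columns.

(iii) Theorem 5.2 concerns Algorithm 5.1. We do not claim that the ballstep method itself selects $h^*$ on braid-free networks. Theorem 3.4, in contrast, applies to every method covered by Rem. 2.3(i).

## 6 Commodity flows

The primal variables of [KLL02, §7] are the *commodity flows* $z_{ie}:=\sum_{p\ni e}h_{ip}$. They do not in general determine the route flows. One might therefore hope to recover the commodity flows of $h^*$ by averaging, and then decompose them into routes in a separate step. This can fail as well.

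**Theorem 6.1.** *There is an instance of (1.1) with six nodes, nine arcs, six unit demands and quadratic costs in which every recoverable flow differs from $h^*$ by at least $2/225$ in some commodity flow $z_{ie}$.*

**Proof.** Take nodes $u_j,v_j$, $j=1{:}3$, with indices modulo 3. There are three *rungs* $e_j:=(u_j,v_j)$ of length $1$, and six *links* with the following lengths $\bar x$ and weights $w$. The rungs have weight $1$.

| link | $(v_1,u_2)$ | $(u_1,v_2)$ | $(v_2,u_3)$ | $(u_2,v_3)$ | $(u_3,u_1)$ | $(v_3,v_1)$ |
|---|---|---|---|---|---|---|
| $\bar x$ | 1 | 3 | 1 | 3 | 2 | 2 |
| $w$ | 1 | 4 | 1 | 4 | 1 | 1 |

The commodities are $(u_j,v_{j+1})$ and $(u_{j-1},v_{j+1})$, $j=1{:}3$. Each link raises the index by one, and a path from a $u$-node to a $v$-node with $c$ links has length $2c+1$. Hence $(u_j,v_{j+1})$ has two shortest routes, with one link each. Commodity $(u_{j-1},v_{j+1})$ has three, with two links each, and exactly one of them uses $e_j$.

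Let $\bar h$ split each commodity over its shortest routes in proportion to $w(p)$, and take the costs of Lem. 2.2(iii). All optimal flows use only these routes. On them, $\log\bar h_{ip}$ equals $\sum_{e\in p}\log w_e$ plus a constant depending on $i$. So the derivative of $\mathcal E$ at $\bar h$ vanishes along $H_*$, and $h^*=\bar h$.

Let $y_j$ be the flow of $(u_{j-1},v_{j+1})$ on $e_j$. Let $\beta$ and $\gamma$ be the flows of $(u_1,v_2)$ and $(u_2,v_3)$ on $e_2$. We claim that every recoverable flow satisfies

$$y_1+y_2+y_3\le\beta+\gamma.\tag{6.1}$$

It suffices to consider a strict assignment on the routes above. Subpaths of unique shortest paths are unique shortest paths, which gives three implications.

- If $y_2=1$, then $\beta=\gamma=1$.
- If $y_1=1$, then $\beta=1$, and the shortest $u_3$–$v_1$ path passes through $u_1$.
- If $y_3=1$, then $\gamma=1$, and the shortest $u_3$–$v_1$ path passes through $v_3$ instead.

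Thus $y_1+y_3\le1$, and (6.1) follows both for $y_2=1$ and for $y_2=0$.

For $h^*$ we have $y_1=y_3=\frac16$, $y_2=\frac19$ and $\beta=\gamma=\frac15$. So $h^*$ violates (6.1) by $\frac49-\frac25=\frac2{45}$. In any recoverable flow, one of the five terms must therefore differ from its value at $h^*$ by at least $2/225$. □

**Remarks 6.2.** (i) On this instance, the aggregate commodity flows of the ballstep method, with ties handled as in Rem. 2.3(i), approach the optimal set along the subsequence of [KLL02, Prop. 7.1]. Along it they stay asymptotically away from those of $h^*$, whatever the starting point and parameters.

(ii) Theorem 5.3 settles the question for route flows in two-terminal networks only. For networks with cycles, or with several sources or sinks, we have shown that the absence of braids is necessary, but not that it is sufficient. We also leave open which networks always allow the commodity flows of $h^*$ to be recovered.
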